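# Sharp Lipschitz constants for randomly smoothed monotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing schemes for stochastic variational inequalities replace a monotone mapping on $\mathbb R^n$, bounded by $C$, with its average over a cube of side $\epsilon$. Their stepsizes rest on a Lipschitz estimate of order $\sqrt n\,C/\epsilon$, which makes no use of monotonicity. We determine what monotonicity contributes. First, the worst-case constant is of order $(\log n)^{3/2}C/\epsilon$. The upper bound holds for all independent perturbations whose densities have total variation at most $2/\epsilon$. Second, when the densities are merely bounded by $1/\epsilon$, general bounded mappings admit no Lipschitz estimate, but monotone mappings do, and its exact order is $\sqrt n\,C/\epsilon$. Third, under the same weak assumption, the exact order for subgradients of convex functions is $(\log n)\,C/\epsilon$. This is a nonlinear counterpart of the Rogozin–Ball bound on the densities of weighted sums.

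## I. Introduction

A variational inequality asks for a point $x^*$ of a convex set $X\subset\mathbb R^n$ with $F(x^*)^T(x-x^*)\ge0$ on $X$. When $F$ is monotone, extragradient methods solve this problem with stepsizes set from a Lipschitz constant of $F$ [3]. For mappings that are only known to satisfy $\|F\|\le C$, Yousefian, Nedić and Shanbhag [1], [2] obtain such a constant by passing to the Steklov average
$$F_Z(x)\triangleq\mathsf E[F(x+Z)],$$
where $Z$ is uniform on a cube of side $\epsilon$. Lemma 1 of [1] bounds the Lipschitz constant of $F_Z$ by a quantity of order $\sqrt n\,C/\epsilon$, and the stepsize conditions of [1] inherit the factor $\sqrt n$.

For general bounded mappings this factor is necessary. The midrange of the coordinates of $Z$ has density $n/\epsilon$ at its center, so $F(x)=C\,\mathrm{sign}(\max_ix_i+\min_ix_i)\,(1,0,\dots,0)^T$ gives a constant of at least $2\sqrt n\,C/\epsilon$. This mapping is not monotone, however. We therefore ask: *how smooth is the average of a monotone mapping, and how much regularity must the perturbation have?*

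The standard estimate bounds $\|F_Z(x)-F_Z(y)\|$ by $C$ times the $L^1$ distance between the densities of $x+Z$ and $y+Z$ (cf. Duchi, Bartlett and Wainwright [4, Lemma 11]). It is dimension-free for Gaussian noise, gives $\sqrt n$ for the cube, and gives no uniform bound for densities that are merely bounded. For such densities, the closest result we know follows from theorems of Rogozin [5] and Ball [6] (see Rudelson and Vershynin [7]). It states that if the $Z_i$ are independent with densities at most $1/\epsilon$ and $\|u\|=1$, then $u^TZ$ has density at most $\sqrt2/\epsilon$. This answers our question for the subgradient of the single function $|u^Tx|$. Our contributions are the following.

(1) *The constant for the cube:* For monotone mappings, the factor $\sqrt n$ can be replaced by $(\log n)^{3/2}$, and by nothing of smaller order.

(2) *Perturbations with no regularity:* If the components of $Z$ are independent with densities at most $1/\epsilon$, the average of a bounded monotone mapping is still Lipschitz. In this setting $\sqrt n$ is the exact order.

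(3) *Gradient mappings:* In the setting of (2), the exact order for subgradients of convex functions is $\log n$. Hence optimization problems and general monotone problems are separated exponentially.

Several tools are borrowed. Placing the derivative on the smoother of two factors is the paraproduct idea [8]. Random dyadic grids, weighted Haar functions and Carleson packing are standard in harmonic analysis (cf. [9]). Area formulas for monotone mappings are studied in [10].

Sections II, III and IV prove the three results in turn, and Section V closes the paper.

**Notation:** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_2$ for the norm of $L^2(\mathbb R)$. The Jacobian of $F$ is $DF$, and the Lipschitz constant of $F_Z$ is $L(F,Z)$. We set
$$J\triangleq\lfloor\log_2n\rfloor+1,\qquad e\triangleq(1,\dots,1)^T/\sqrt n.$$
For a density $\rho$ and an interval $I$, $\rho(I)$ is the mass of $I$ and $|I|$ is its length. The letter $c$ denotes positive universal constants that may change from line to line.

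## II. Smoothing over a Cube

The first assumption is in force throughout. The second is used only in this section.

**Assumption 1.** (a) The mapping $F:\mathbb R^n\to\mathbb R^n$ is monotone and $\|F(x)\|\le C$ for all $x$. (b) The components $Z_i$ of $Z$ are independent and have densities $\rho_i$.

**Assumption 2.** Each $\rho_i$ has total variation at most $2/\epsilon$ on $\mathbb R$.

Assumption 2 holds for the cube of side $\epsilon$ and, more generally, for all unimodal densities bounded by $1/\epsilon$. Every bound below scales as $C/\epsilon$, so we normalize $C$ and $\epsilon$ freely in the proofs.

**Lemma 1 (Reductions).**

(a) A mapping that is monotone and bounded by $C$ on a subset of $\mathbb R^n$ has an extension satisfying Assumption 1(a).

(b) Suppose that $\|\mathsf E[DF(Z)]\|\le L$ for every smooth $F$ with bounded derivatives that satisfies Assumption 1(a). Then $L(F,Z)\le L$ for every $F$ satisfying Assumption 1(a). The same holds within the class of subgradient mappings of convex functions.

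(c) Under Assumption 1,
$$L(F,Z)\ge\mathsf E\Big[\liminf_{t\downarrow0}\ t^{-1}e^T\big(F(Z+te)-F(Z)\big)\Big].$$

*Proof.* (a) By the Debrunner–Flor theorem [11], if a monotone mapping takes its values in a compact convex set, then it can be extended monotonically to any further point with a value in that set. Apply Zorn's lemma.

(b) Monotone mappings are continuous almost everywhere [10]. Both classes are invariant under translation and mollification. The mollified mappings converge boundedly and almost everywhere to $F$, so their averages converge pointwise to $F_Z$.

(c) The difference quotients are nonnegative, so Fatou's lemma applies. ∎

By part (a), our results cover mappings defined only on an enlargement of $X$, as in [1].

Let Assumption 2 hold with $\epsilon=2$. Independently for each $i$, draw $(Z_i,T_i)$ uniformly under the graph of $\rho_i$. By the coarea formula, for almost every $t>0$ the set $\{\rho_i>t\}$ is, up to a null set, a union of $N_i(t)$ intervals, where $\int2N_i(t)\,dt\le1$. Let $I_i=(a_i,b_i)$ be the interval at level $T_i$ that contains $Z_i$. Given $I_i$, the variable $Z_i$ is uniform on $I_i$, and $\mathsf E[2/|I_i|]\le1$.

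Let $d_i$ be the distance from $Z_i$ to the nearer endpoint of $I_i$. Set $\sigma_i=1$ if that endpoint is $a_i$, and $\sigma_i=-1$ otherwise. Then $d_i$ has density at most $1$, and $\sigma_i$ is a fair sign independent of $d_i$. For bounded Lipschitz functions $g$ and $\chi$, integration by parts on $I_i$ gives
$$\mathsf E[g'(Z_i)\chi(d_i)]=\chi(0)\,\mathsf E\Big[\frac{g(b_i)-g(a_i)}{|I_i|}\Big]-\mathsf E[g(Z_i)\sigma_i\chi'(d_i)].\tag{1}$$
In particular, $|\mathsf E[g'(Z_i)]|\le\sup|g|$.

We sort the coordinates by the size of $d_i$. Let $\psi_0\equiv0$, $\psi_J\equiv1$, and $\psi_j(d)=\min\{1,(2^jd-1)_+\}$ for $0<j<J$. The functions $\varphi_j\triangleq\psi_j-\psi_{j-1}$, $1\le j\le J$, are nonnegative and sum to one. The derivatives $\psi_j'$ have essentially disjoint supports, and
$$\mathsf E[\varphi_j(d_i)^2]\le2^{2-j},\qquad\mathsf E[\psi_j'(d_i)^2]\le2^j.\tag{2}$$
For unit vectors $u$ and $v$, define
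$$B_{jk}(v,u)\triangleq\sum_{i,l}v_iu_l\,\mathsf E[\varphi_j(d_i)\varphi_k(d_l)\,\partial_lF_i(Z)].$$

**Lemma 2 (Triangular sums).** Let Assumptions 1 and 2 hold with $C=1$ and $\epsilon=2$, and let $F$ be smooth with bounded derivatives. Then
$$\Big|\sum_{k\le j}B_{jk}(v,u)\Big|\le5\sqrt J,\qquad\Big|\sum_{k<j}B_{jk}(v,u)\Big|\le5\sqrt J,$$
where the sums run over pairs $(j,k)$.

*Proof.* Both sums have the form
$$\sum_{i,l}v_iu_l\sum_j\mathsf E[\varphi_j(d_i)\chi_j(d_l)\,\partial_lF_i(Z)],$$
with $\chi_j=\psi_j$ in the first and $\chi_j=\psi_{j-1}$ in the second. We split the terms into three groups.

*Terms with $i=l$.* We have $\partial_iF_i\ge0$ by monotonicity, $\mathsf E[\partial_iF_i]\le1$ by (1), and $0\le\sum_j\varphi_j\chi_j\le1$. These terms contribute at most $\sum_i|v_iu_i|\le1$ in absolute value.

*Terms with $i\ne l$ and $\chi_j(0)=0$.* Applying (1) in the variable $Z_l$, their sum becomes
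$$-\mathsf E\Big[\sum_iF_i(Z)\,v_i\sum_j\varphi_j(d_i)Y_{ij}\Big],\qquad Y_{ij}\triangleq\sum_{l\ne i}u_l\sigma_l\chi_j'(d_l).$$
For fixed $i$, the variables $Y_{ij}$ are independent of $d_i$ and mutually orthogonal, and $\mathsf E[Y_{ij}^2]\le2^j$. By (2), $\mathsf E[(\sum_j\varphi_j(d_i)Y_{ij})^2]\le4J$. Since $\|F\|\le1$, the Cauchy–Schwarz inequality bounds this group by $2\sqrt J$.

*Terms with $i\ne l$ and $\chi_j=\psi_J$.* Their sum is $\sum_lu_l\mathsf E[\partial_lg_l]$, where $g_l=\sum_{i\ne l}v_i\varphi_J(d_i)F_i$. We have $g_l^2\le\sum_{i\ne l}v_i^2\varphi_J(d_i)^2$, and this bound does not involve $Z_l$. Relations (1) and (2) give $|\mathsf E[\partial_lg_l]|\le2^{1-J/2}$. As $\sum_l|u_l|\le\sqrt n\le2^{J/2}$, this group contributes at most $2$.

The total is at most $3+2\sqrt J\le5\sqrt J$. ∎

**Theorem 1 (Sharp constant for the cube).**

(a) Under Assumptions 1 and 2, $L(F,Z)\le40\,J^{3/2}C/\epsilon$.

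(b) If $Z$ is uniform on a cube of side $\epsilon$, then some $F$ satisfying Assumption 1 has $L(F,Z)\ge\frac1{140}J^{3/2}C/\epsilon$.

*Proof.* (a) By Lemma 1(b), we may work in the setting of Lemma 2. Since $w^TDF\,w\ge0$ for every $w$, we have $B_{jj}(u,u)\ge0$ and
$$B_{jk}(v,u)+B_{kj}(u,v)\le B_{jj}(v,v)+B_{kk}(u,u).$$
Subtracting the two sums in Lemma 2 gives $\sum_jB_{jj}(u,u)\le10\sqrt J$, and likewise for $v$. Therefore
$$\begin{aligned}v^T\mathsf E[DF(Z)]u&=\sum_{k\le j}B_{jk}(v,u)+\sum_{k>j}B_{jk}(v,u)\\&\le\sum_{k\le j}B_{jk}(v,u)-\sum_{k>j}B_{kj}(u,v)+20(J-1)\sqrt J\ \le\ 20J^{3/2}.\end{aligned}$$
This is the claim for $\epsilon=2$.

(b) Let $\epsilon=1$ and $K=\lfloor\log_4n\rfloor+1\ge J/2$. For $0\le j<K$, let $S_j(x)$ index the $4^j$ largest coordinates of $x$, with ties broken by index. Define
$$p_j(x)=2^{-j}\sum_{i\in S_j(x)}x_i,\qquad g_j(x)=2^{-j}\mathbf 1_{S_j(x)},\qquad y_j(x)=\frac{n\,(p_j(x)-\mathsf E[p_j(Z)])}{2\cdot4^j}.$$
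The function $p_j$ is convex, $g_j$ is a subgradient of it, and $g_j^Tg_k=2^{-|j-k|}$.

The $r$th largest coordinate of $Z$ has variance $\frac{r(n+1-r)}{(n+1)^2(n+2)}\le\frac r{n^2}$. Hence $p_j(Z)$ has standard deviation at most $4^j/n$, and Chebyshev's inequality gives
$$\mathsf P(|y_j(Z)|<1)\ge3/4.\tag{3}$$

Let $\tau$ be the projection of $\mathbb R$ onto $[-1,1]$, and set $r_j=\sum_{k\le j}2^{k-j}\tau(y_k)\in[-2,2]$. Define
$$\lambda_j=\begin{cases}r_j,&|y_j|<1,\\2\,\mathrm{sign}(y_j),&|y_j|\ge1,\end{cases}\qquad F=\sum_j(2+\lambda_j)\,g_j.$$
Then $\|F\|^2\le16\sum_{j,k}2^{-|j-k|}\le48K$.

To verify monotonicity, let $\Delta$ denote the difference of a quantity between two points. At each point, $\lambda_j$ is a subgradient at $y_j$ of the convex function $s\mapsto r_j\tau(s)+2(|s|-1)_+$. Adding the two subgradient inequalities gives $\Delta\lambda_j\,\Delta y_j\ge\Delta r_j\,\Delta\tau(y_j)$. Put $w_j=2^j\Delta\tau(y_j)$. Using $2+\lambda_j\ge0$ and the convexity of $p_j$, we obtain
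$$\Delta F^T\Delta x\ge\sum_j\Delta\lambda_j\,\Delta p_j=\frac2n\sum_j4^j\Delta\lambda_j\,\Delta y_j\ge\frac2n\sum_{k\le j}w_jw_k\ge\frac1n\Big(\sum_jw_j\Big)^2.\tag{4}$$
Thus $F$ is monotone.

Now compare $x+te$ with $x$, where $t>0$. Here $\Delta y_j=t\sqrt n\,2^{-j-1}$, so every $w_j$ is nonnegative. If $|y_j(x)|<1$ and $t$ is small, then $w_j=t\sqrt n/2$. Let $N(x)$ be the number of such indices $j$. By (3), (4) and Lemma 1(c),
$$L(F,Z)\ge\tfrac14\mathsf E[N(Z)^2]\ge\tfrac9{64}K^2.$$
Dividing by $C=\sqrt{48K}$ and using $K\ge J/2$ completes the proof. ∎

In the basic recursion of [1, Lemma 3], the restriction $\gamma_t\le\epsilon_t/(\sqrt{5n}\,C)$ serves only to ensure $5\gamma_t^2L(F,Z_t)^2\le1$. By Theorem 1, that inequality holds whenever $\gamma_t\le\epsilon_t/(90J^{3/2}C)$, and no stepsize of larger order guarantees it. We have not optimized the numerical constants, and the order of convergence in the iteration count is unchanged.

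## III. Perturbations with Bounded Densities

In a stochastic variational inequality with sampled mapping $F(x+Z)$, the noise may be part of the model, and its density need not be regular. This motivates the following weakening of Assumption 2.

**Assumption 3.** Each $\rho_i$ is bounded by $1/\epsilon$.

Without monotonicity, this assumption yields no estimate even for $n=1$. If $A$ is a union of $m$ separated intervals of total length one and $F=\rho_1=\mathbf 1_A$, then $L(F,Z)\ge m$.

**Theorem 2 (Sharp constant for bounded densities).**

(a) Under Assumptions 1 and 3, $L(F,Z)\le4\pi\sqrt n\,C/\epsilon$.

(b) Some $F$ and $Z$ satisfying these assumptions have $L(F,Z)\ge\frac16\sqrt n\,C/\epsilon$.

*Proof.* (a) Let $C=\epsilon=1$ and let $F$ be smooth, as Lemma 1(b) permits. Write $DF=S+A$, with $S$ symmetric positive semidefinite and $A$ skew-symmetric. The weight $w(t)=1/(1+nt^2)$ satisfies
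$$\int w=\frac\pi{\sqrt n},\qquad\sum_i\frac1{w(F_i)}\le2n.$$

Since $F_i$ is nondecreasing in $x_i$ and $\rho_i\le1$, a change of variable gives $\mathsf E[S_{ii}w(F_i)]\le\pi/\sqrt n$. For a unit vector $u$,
$$u^TSu\le\Big(\sum_i|u_i|\sqrt{S_{ii}}\Big)^2\le2n\sum_iu_i^2S_{ii}w(F_i).$$
Hence $\|\mathsf E[S]\|\le2\pi\sqrt n$.

For the skew part, fix $i\ne l$ and freeze the other coordinates. The planar mapping $G(x_i,x_l)=(F_i,F_l)$ is monotone. For $\delta>0$, the mapping $G^\delta=G+\delta\,\mathrm{id}$ is therefore injective. Its Jacobian determinant is the determinant of the symmetric part plus $A_{il}^2$, so it is at least $A_{il}^2$. Changing variables,
$$\iint A_{il}^2\,w(G^\delta_1)\,w(G^\delta_2)\,dx_i\,dx_l\le\frac{\pi^2}n.$$
Let $\delta\downarrow0$. Fatou's lemma and $\rho_i\rho_l\le1$ give $\mathsf E[A_{il}^2w(F_i)w(F_l)]\le\pi^2/n$. For unit vectors $u$ and $v$, it follows that
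$$|\mathsf E[v^TAu]|^2\le\sum_{i,l}v_i^2u_l^2\,\mathsf E[A_{il}^2w(F_i)w(F_l)]\cdot\mathsf E\Big[\sum_{i,l}\frac1{w(F_i)w(F_l)}\Big]\le4\pi^2n.$$
Adding the two bounds proves (a).

(b) Let $Z_i$ be uniform on the set
$$\Omega_i=\bigcup_{k=0}^{2^i-1}\big(3k\,2^{-i},\,(3k+1)2^{-i}\big),$$
which has measure one. Write $x_i\in\Omega_i$ as $q_i+\xi_i$, where $q_i\in3\cdot2^{-i}\mathbb Z$ and $0<\xi_i<2^{-i}$. On $\prod_i\Omega_i$, define
$$F_i(x)=q_i+r_i,\qquad r_i\triangleq\sum_{l\ge i}\xi_l.$$
Then $0\le F_i\le3$, so $\|F\|\le3\sqrt n$. For any two points of this set,
$$\Delta F^T\Delta x=\sum_i\Delta q_i\,(\Delta q_i+\Delta r_i+\Delta\xi_i)+\sum_{l\ge i}\Delta\xi_i\,\Delta\xi_l.$$
The last sum is at least $\frac12(\sum_i\Delta\xi_i)^2$. Each term of the first sum is nonnegative, because $|\Delta r_i|+|\Delta\xi_i|\le3\cdot2^{-i}\le|\Delta q_i|$ whenever $\Delta q_i\ne0$. Thus $F$ is monotone, and we extend it by Lemma 1(a).

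On the open set $\prod_i\Omega_i$, the Jacobian $DF$ is the upper triangular matrix of ones. Lemma 1(c) gives $L(F,Z)\ge(n+1)/2$. Dividing by $C=3\sqrt n$ proves (b). ∎

## IV. Gradient Mappings

We now show that a symmetric Jacobian reduces the factor $\sqrt n$ in Theorem 2 to $\log n$. An irregular density may oscillate at arbitrarily many scales, so the decomposition of Section II does not suffice. We instead use one adapted to the location of the curvature, which is described by a measure $\omega$.

Let $\rho\le1$ be a positive continuous density with distribution function $R$, and let $\zeta$ be uniform on $[1/3,2/3]$. For $0<\ell\le1/2$, define a window, a random subinterval of it, and a localized density by
$$U=R^{-1}([\ell/3,4\ell/3]),\qquad I_\zeta=R^{-1}([\zeta\ell,2\zeta\ell]),\qquad a_U(s)=\rho(s)\,\mathsf P(s\in I_\zeta).$$

**Lemma 3 (Decomposition of a bounded density).** Let $\delta>0$ and let $\omega$ be a probability measure on $U$. There exist finitely many bounded functions $b_k$ and functions $\eta_k\in L^2(\rho)$, indexed by integers $k$, and a bounded function $\Theta\ge0$, all vanishing outside $U$, such that:

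(a) $\|a_U-\sum_kb_k\|_2\le\delta$.

(b) $\int g'b_k=\int g\,\eta_k\,\rho$ for all $g\in C^1(\mathbb R)$, and $\sum_k4^{-k}\int\eta_k^2\rho\le c$.

(c) $\int\Theta\,d\omega\le c\ell$, and every nondecreasing $g\in C^1(\mathbb R)$ satisfies
$$\sum_k4^k\Big(\int g\,b_k\Big)^2\le2\ell m^2+m\int\Theta\,g',\qquad m\triangleq\max_U|g|.$$

*Proof.* *Step 1: A random Haar expansion.* Split $I_\zeta$ into two closed intervals of equal $\rho$-mass, and repeat this down to a fixed depth. An interval of depth $d$ has mass $\zeta\ell2^{-d}$. Write $\bar\rho_I=\rho(I)/|I|\le1$.

Suppose that $I$ is split into $I'$ and $I''$, of lengths $(1-\beta_I)|I|/2$ and $(1+\beta_I)|I|/2$, where $0\le\beta_I<1$. Set
$$p_I=\bar\rho_{I'}=\frac{\bar\rho_I}{1-\beta_I}\le1,\qquad D_I=\bar\rho_{I'}\mathbf 1_{I'}+\bar\rho_{I''}\mathbf 1_{I''}-\bar\rho_I\mathbf 1_I.$$
Direct computation gives
$$\int D_I=0,\qquad\int|D_I|=\beta_I\rho(I),\qquad|D_I|\le p_I\beta_I\ \text{ a.e.}\tag{5}$$
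All sums over $I$ below run over the intervals that are split. The function $\bar\rho_{I_\zeta}\mathbf 1_{I_\zeta}+\sum_ID_I$ equals the average of $\rho$ on each interval of the last level. Since $\rho$ is continuous and positive on $U$, we can fix the depth so that this function is within $\delta$ of $\rho\mathbf 1_{I_\zeta}$ in $L^2$ for every $\zeta$.

*Step 2: Packing.* Let $\alpha_I\triangleq\sqrt{p_I}\,\beta_I^2\rho(I)$. From $(1+\beta)^{-1/2}\ge1-\beta/2$ and $(1-\beta)(1+\beta/2)^2\le1-\frac34\beta^2$, we get
$$\frac{\sqrt{\bar\rho_{I'}}+\sqrt{\bar\rho_{I''}}}2-\sqrt{\bar\rho_I}\ \ge\ \frac{\sqrt{p_I}}2\Big(1-\sqrt{1-\beta_I}\,\big(1+\tfrac{\beta_I}2\big)\Big)\ \ge\ \frac3{16}\sqrt{p_I}\,\beta_I^2.$$
Multiply by $\rho(I)$ and sum over the descendants of an interval $I^*$ of the tree, including $I^*$. The left side telescopes, and $\bar\rho\le1$, so
$$\sum_{I\subseteq I^*}\alpha_I\le6\rho(I^*).\tag{6}$$

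Define
$$M_I\triangleq\max\Big\{1,\ \sup_{Q\supseteq I}\frac{\ell\,\omega(Q)}{\rho(Q)}\Big\},$$
where $Q$ ranges over compact intervals. If $M_I>\lambda\ge1$, then $I$ lies in an interval $Q$ with $\rho(Q)<\ell\omega(Q)/\lambda$. A finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence the intervals with $M_I>\lambda$ have a union of mass at most $2\ell/\lambda$.

Applying (6) to the maximal such intervals gives $\sum_{M_I>\lambda}\alpha_I\le12\ell/\lambda$. For $\lambda<1$, the same sum is at most $6\ell$. Integrating against $d\lambda/(2\sqrt\lambda)$, we obtain, for every $\zeta$,
$$\sum_I\alpha_I\sqrt{M_I}\le18\ell.\tag{7}$$

*Step 3: Labels.* Give $I$ the integer label $k_I$ determined by
$$4^{k_I}\le\frac{\ell\,p_I}{\rho(I)^2\sqrt{M_I}}<4^{k_I+1}.\tag{8}$$
Suppose that $I$ and $\tilde I$ intersect and have the same label. They may come from different values of $\zeta$. Let their depths be $d\le\tilde d$, so that $r\triangleq\rho(\tilde I)/\rho(I)\le2^{1+d-\tilde d}\le2$.

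If $Q\supseteq\tilde I$, then $Q\cup I$ is an interval containing $I$, and its mass is at most $3\rho(Q)/r$. Thus $M_{\tilde I}\le3M_I/r$. Together with (8) and $p_I\le1$, this gives $p_{\tilde I}\le4\sqrt3\,r^{3/2}$.

Fix a point $s$ and a label $k$. Among all intervals with label $k$ that contain $s$, over all $\zeta$, take $I$ of least depth $d_k(s)$. The preceding bound shows that every such interval of depth $d$ has $\sqrt p\le c\,2^{-3(d-d_k(s))/4}$. Consequently there are nonrandom functions $\pi_{k,d}\ge0$ such that
$$\sum_d\pi_{k,d}(s)\le c,\qquad\sqrt{p_I}\le\pi_{k,d}(s)\ \text{ whenever } s\in I,\ k_I=k,\ I\text{ has depth }d.\tag{9}$$

Define
$$\hat b_k=\mathsf E\Big[\sum_{k_I=k}D_I\Big],\qquad b^*=\mathsf E\big[\bar\rho_{I_\zeta}\mathbf 1_{I_\zeta}\big].$$
Choose $k^*$ with $4^{k^*}\le1/\ell<4^{k^*+1}$. Set $b_{k^*}=\hat b_{k^*}+b^*$, and $b_k=\hat b_k$ otherwise. The depth is fixed and $\rho$ is bounded below on $U$, so only finitely many labels occur. Part (a) follows from Step 1.

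*Step 4: Part (b).* Let $N(I)$ consist of the endpoints and the splitting point of $I$. By (5),
$$\Big|\int g'D_I\Big|\le2p_I\beta_I\sum_{s\in N(I)}|g(s)|.$$
By (8),
$$2^{-k_I}p_I\beta_I\le2\big(\alpha_I\sqrt{M_I}/\ell\big)^{1/2}\big(\sqrt{p_I}\,\rho(I)\big)^{1/2}.$$
The Cauchy–Schwarz inequality therefore yields
$$4^{-k}\Big(\int g'\hat b_k\Big)^2\le c\ \underbrace{\mathsf E\Big[\sum_{k_I=k}\frac{\alpha_I\sqrt{M_I}}\ell\Big]}_{\text{Term 1}}\ \underbrace{\mathsf E\Big[\sum_{k_I=k}\sqrt{p_I}\,\rho(I)\sum_{s\in N(I)}g(s)^2\Big]}_{\text{Term 2}}.$$
Each point of $N(I)$ equals $R^{-1}(\zeta t)$, where $t\in[\ell,2\ell]$ depends only on its position in the tree. Its density is thus at most $(3/\ell)\rho\mathbf 1_U$. There are $2^d$ intervals of depth $d$, each of mass at most $\ell2^{-d}$. By (9),
$$\text{Term 2}\le9\sum_d\int_U\pi_{k,d}\,g^2\rho\le c\int_Ug^2\rho.$$
By (7), the sum of Term 1 over $k$ is at most $18$. The same density bound, applied to the endpoints of $I_\zeta$, gives $4^{-k^*}(\int g'b^*)^2\le48\int_Ug^2\rho$. The Riesz representation theorem in $L^2(U,\rho)$ now provides functions $\eta_k$ satisfying (b).

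*Step 5: Part (c).* Let $W_k(s)=\int_{-\infty}^s\hat b_k$. By (5), $W_k$ vanishes outside $U$. By (5) and (8),
$$2^k|W_k(s)|\le\sqrt\ell\ \mathsf E\Big[\sum_{I\ni s,\ k_I=k}\beta_I\sqrt{p_I}\,M_I^{-1/4}\Big].$$
By (9), the sum of $\sqrt{p_I}$ over these intervals is at most $c$. The Cauchy–Schwarz and Jensen inequalities give
$$4^kW_k(s)^2\le c\,\mathsf E\Big[\sum_{I\ni s,\ k_I=k}\frac{\ell\,\alpha_I}{\rho(I)\sqrt{M_I}}\Big].$$
Set $\Theta=4\sum_k4^kW_k^2$. Since $\ell\omega(I)/\rho(I)\le M_I$, relation (7) gives $\int\Theta\,d\omega\le c\ell$.

Finally, for nondecreasing $g$,
$$\Big(\int g\,\hat b_k\Big)^2=\Big(\int W_k\,g'\Big)^2\le2m\int W_k^2\,g',\qquad4^{k^*}\Big(\int g\,b^*\Big)^2\le\ell m^2.$$
These two bounds imply (c). ∎

**Theorem 3 (Sharp constant for gradient mappings).**

(a) Let $F$ be a subgradient mapping of a convex $C$-Lipschitz function $f$ on $\mathbb R^n$. Under Assumptions 1 and 3, $L(F,Z)\le c\,J\,C/\epsilon$.

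(b) Some such $F$ and $Z$ have $L(F,Z)\ge c\,J\,C/\epsilon$.

*Proof.* (a) Let $C=\epsilon=1$. By Lemma 1(b), we may assume that $f$ is smooth with a bounded continuous Hessian $H$. After adding a small Gaussian vector to $Z$ and passing to the limit at the end, we may also assume that each $\rho_i$ is positive and continuous. Fix a unit vector $u$. It suffices to bound $u^T\mathsf E[H(Z)]u$.

We first decompose the densities. For each $i$, take the windows of $\rho_i$ with $\ell=2^{-1},\dots,2^{-2J}$. Take also the windows obtained from $1-R$ in place of $R$, to which Lemma 3 applies by reflection. This gives $4J$ windows, and no point lies in more than six of them.

If we use $1-\zeta$ for the reflected windows, the intervals $I_\zeta$ tile the line except for a set of mass $2^{-2J}\le n^{-2}$. Since $\rho_i\le1$, it follows that $\|\rho_i-\sum_Ua_U\|_2\le1/n$.

Let $g_i(s)$ be the value of $\partial_if$ at $Z$ with its $i$th coordinate replaced by $s$. This is a random nondecreasing function. Put $m_U=\max_U|g_i|$. By monotonicity, $|g_i|\ge m_U$ on one of the quantile ranges $[\ell/6,\ell/3]$ and $[4\ell/3,3\ell/2]$. Both have mass $\ell/6$, and the ranges of each type do not overlap as $\ell$ varies. Counting the reflected windows as well,
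$$\sum_U\ell_U\,\mathsf E[m_U^2]\le24\,\mathsf E[F_i(Z)^2].\tag{10}$$

Apply Lemma 3 to each $U$ with $\delta=1/(4Jn)$ and with $\omega$ proportional to $\mathsf E[m_Ug_i'(s)]\mathbf 1_U(s)\,ds$. The latter measure has mass at most $2\mathsf E[m_U^2]$. If it vanishes, any $\omega$ will do. Part (c) of the lemma gives
$$\mathsf E\Big[\sum_k4^k\Big(\int g_i\,b_k\Big)^2\Big]\le c\,\ell_U\,\mathsf E[m_U^2].$$
Let $b_{ik}$ and $\eta_{ik}$ be the sums of the functions $b_k$ and $\eta_k$ over the $4J$ windows. Set $\tilde\rho_i=\sum_kb_{ik}$ and $V_{ik}=\int g_i\,b_{ik}$. Then $\|\rho_i-\tilde\rho_i\|_2\le2/n$, and
$$\sum_k4^k\,\mathsf E[V_{ik}^2]\le cJ\,\mathsf E[F_i(Z)^2],\qquad\sum_k4^{-k}\,\mathsf E[\eta_{ik}(Z_i)^2]\le cJ.\tag{11}$$
The first bound uses the Cauchy–Schwarz inequality over the windows and (10). The second uses their bounded overlap. Taking $g\equiv1$ in Lemma 3(b) also shows that $\mathsf E[\eta_{ik}(Z_i)]=0$.

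Next we replace $\rho_i$ with $\tilde\rho_i$. For $i\ne l$, define
$$\Gamma_{il}(a,b)\triangleq\mathsf E\Big[\iint H_{il}\,a(x_i)\,b(x_l)\,dx_i\,dx_l\Big],$$
where the other coordinates are those of $Z$. Then $\mathsf E[H_{il}(Z)]=\Gamma_{il}(\rho_i,\rho_l)$. We have $|H_{il}|\le\sqrt{H_{ii}H_{ll}}$ and $\int H_{ii}\,dx_i\le2$. Applying the Cauchy–Schwarz inequality to $\sqrt{H_{ii}}\,|b(x_l)|$ and $\sqrt{H_{ll}}\,|a(x_i)|$ gives $|\Gamma_{il}(a,b)|\le2\|a\|_2\|b\|_2$.

The replacement thus changes each off-diagonal entry by at most $16/n$. The diagonal entries are at most $2$, so
$$u^T\mathsf E[H(Z)]u\le18+\sum_{i\ne l}u_iu_l\sum_{k,k'}\Gamma_{il}(b_{ik},b_{lk'}).\tag{12}$$

Lemma 3(b), applied in the variable $x_l$, gives $\Gamma_{il}(b_{ik},b_{lk'})=\mathsf E[V_{ik}\,\eta_{lk'}(Z_l)]$. Because $H$ is symmetric, $\Gamma_{il}(a,b)=\Gamma_{li}(b,a)$, and we need this identity only for $k'\le k$. The sum in (12) therefore equals
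$$\sum_iu_i\sum_k\mathsf E[V_{ik}Y_{ik}],\qquad Y_{ik}\triangleq\sum_{l\ne i}u_l\Big(\eta_{lk}(Z_l)+2\sum_{k'<k}\eta_{lk'}(Z_l)\Big).$$
The summands of $Y_{ik}$ are independent and centered. Let $t_{lk}=2^{-k}\mathsf E[\eta_{lk}(Z_l)^2]^{1/2}$. Young's convolution inequality and (11) give
$$\sum_k4^{-k}\mathsf E[Y_{ik}^2]\le4\sum_lu_l^2\sum_k\Big(\sum_{k'\le k}2^{k'-k}t_{lk'}\Big)^2\le16\sum_lu_l^2\sum_kt_{lk}^2\le cJ.$$
By the Cauchy–Schwarz inequality and (11), the sum in (12) is at most $cJ\sum_i|u_i|\,\mathsf E[F_i(Z)^2]^{1/2}\le cJ$. This proves (a).

(b) Let $\epsilon=1$. For $n<64$, take $f(x)=|x_1|$ and uniform noise. Otherwise let $K=\lfloor\log_4n\rfloor-2\ge1$.

Starting at the origin and moving right, place consecutive blocks $j=1,\dots,K$. Block $j$ consists of $2^{K-j}$ cells of length $2^{1-j-K}$. Call the middle half of a cell its *tooth*, so that the teeth of block $j$ have total length $4^{-j}$. Let each $Z_i$ be uniform on the union of all teeth and an interval in $(-\infty,0)$, chosen to make the total length one.

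Let $\chi$ be the continuous function that vanishes outside the blocks, has slope $4^j2^{-K}$ on the teeth of block $j$, and has the opposite slope on the rest of that block. It vanishes at the center and the ends of each cell, and
$$\mathsf E[\chi(Z_i)]=0,\quad\mathsf E[\chi(Z_i)^2]=\frac{K16^{-K}}{12},\quad\mathsf E[\chi'(Z_i)]=K2^{-K},\quad\mathsf E[\chi'(Z_i)^2]\le\frac43.\tag{13}$$
Let $\psi$ be a function whose derivative at $s$ is the total variation of $\chi'$ on $(-\infty,s]$. Then $\psi+\lambda\chi$ is convex and piecewise linear for $|\lambda|\le1$. A cell of block $j$ contributes at most $6\cdot4^j2^{-K}$ to the variation, so $\psi'+|\chi'|\le13\cdot2^j$ inside block $j$.

With $\sigma=\sqrt{nK}\,4^{-K}$, define the convex function
$$f_0(x)=\max_{|\lambda|\le1}\Big\{\sum_i(\psi+\lambda\chi)(x_i)-\frac{\sigma\lambda^2}2\Big\}.$$
It satisfies $\mathsf E[\|\nabla f_0(Z)\|^2]\le169\,nK$. Let $C=46\sqrt{nK}$ and
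$$f(x)=\inf_y\{f_0(y)+C\|x-y\|\}.$$
This function is convex and $C$-Lipschitz, and it equals $f_0$ wherever $f_0$ has a subgradient of norm at most $C$.

Consider the three events
$$\|\nabla f_0(Z)\|<C,\qquad\Big|\sum_i\chi(Z_i)\Big|<\sigma,\qquad\sum_i\chi'(Z_i)\ge\tfrac12nK2^{-K}.$$
By (13), the bound $4^K\le n/16$, and the Markov and Chebyshev inequalities, they fail with probabilities at most $1/12$, $1/12$ and $1/3$. Hence they hold together with probability at least $1/2$.

Near almost every such $Z$, the function $f$ equals an affine function plus $(\sum_i\chi(x_i))^2/(2\sigma)$. Its second derivative in the direction $e$ is then
$$\frac{(\sum_i\chi'(Z_i))^2}{n\sigma}\ge\frac14\sqrt n\,K^{3/2}.$$
Lemma 1(c) gives $L(F,Z)\ge\frac18\sqrt n\,K^{3/2}=CK/368$. Since $K\ge cJ$, this proves (b). ∎

For example, let $f$ be the support function of a compact set in the ball of radius $C$. Theorem 3 says that the expected maximizer of a random linear objective over that set is $O(JC/\epsilon)$-Lipschitz under shifts of the objective. The coefficients need only be independent with densities at most $1/\epsilon$.

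The irregular density in part (b) is needed. For a symmetric Jacobian we have $B_{jk}(v,u)=B_{kj}(u,v)$, so under Assumption 2, Lemma 2 bounds the constant by $20\sqrt J\,C/\epsilon$. Thus the uniform distribution, which is extremal in Rogozin's theorem, is not extremal for general convex functions, even up to a constant factor.

## V. Concluding Remarks

We determined, up to universal constants, the worst-case Lipschitz constant of a randomly smoothed monotone mapping in three settings. In units of $C/\epsilon$, it has order $(\log n)^{3/2}$ for the cube, $\sqrt n$ for independent perturbations with bounded densities, and $\log n$ for such perturbations when the mapping is a subgradient. The densities in Theorem 2(b) have total variation exponential in $n$. It remains open how the constant for monotone mappings passes from $(\log n)^{3/2}$ to $\sqrt n$ as the variation grows and the density bound stays fixed.
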